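# A short proof and a correction of the mean squared error result for the ridge covariance matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider the $\ell_2$-penalized covariance matrix estimator, with an isotropic target, of a zero-mean normal distribution. Van Wieringen and Leday (2024) state that, for some penalty, it has a smaller mean squared error than the sample covariance matrix, provided the target parameter lies below an explicit bound. We show by a univariate counterexample that the printed bound is incorrect, and give a short proof of the result with the correct bound. The proof applies the estimating equation to a difference of two squares and needs no series expansion. It holds for every sample size and dimension, and for every measurable, nonnegative definite solution of the estimating equation. All sufficiently small penalties reduce the mean squared error below the corrected bound, and increase it above the bound.

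**Keywords** Estimating equation · Mean squared error · Multivariate normal distribution · Ridge penalty · Wishart moments

## 1 Introduction

Consider independent draws $Y_1,\ldots,Y_n$ from $\mathcal N(0_p,\Sigma)$ with $\Sigma\succ0$, and write $S=n^{-1}\sum_{i=1}^nY_iY_i^\top$. The mean squared error of an estimator $\widehat\Sigma$ is $\mathrm{MSE}(\widehat\Sigma)=\mathbb E\|\widehat\Sigma-\Sigma\|_F^2$. We ask when an $\ell_2$ penalty with parameter $\lambda$, which shrinks the covariance matrix towards a target $\alpha I_{pp}$, yields an estimator $\widehat\Sigma(\lambda)$ with a smaller MSE than $S$.

Results of this type go back to Hoerl and Kennard (1970), who showed that the MSE of the ridge regression estimator decreases as the penalty moves away from zero, and to Theobald (1974). Van Wieringen (2017) obtained analogues for the $\ell_2$-penalized precision matrix estimator and its inverse.

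The penalty on the covariance matrix was studied by van Wieringen and Leday (2024). Write $t_k=\mathrm{tr}(\Sigma^k)$ and

$$
\begin{aligned}
a_1&=n^{-2}\big[t_1^3+(2n+3)t_1t_2+(2n+4)t_3\big],\\
a_2&=n^{-3}\big[(5n+6)t_1^2t_2+(n^2+4n+5)t_2^2+(2n^2+17n+20)t_1t_3+(3n^2+17n+20)t_4\big].
\end{aligned}
$$

Their main result, Proposition 3 of that paper, asserts that if $p<n$ and $0\le\alpha<a_2/a_1$, then $\mathrm{MSE}[\widehat\Sigma(\lambda)]<\mathrm{MSE}(S)$ for some $\lambda>0$. **As printed, this assertion is false** (see Sect. 4). We prove it with $a_2$ replaced by

$$
a_2^*=n^{-3}\big[t_1^4+(5n+6)t_1^2t_2+(n^2+4n+5)t_2^2+(2n^2+10n+16)t_1t_3+(3n^2+17n+20)t_4\big].
$$

The only earlier argument known to us is that of van Wieringen and Leday. We compare with its description in their main text, as we have not had access to their supplement. They iterate the estimating equation to expand the estimator to second order in $\lambda$, and pass from there to an expansion of the MSE. The remainder of the first expansion depends on the unbounded random matrix $S$, so this passage calls for further control. We retain their estimating equation and the classical plan of finding the slope of the MSE at zero. The expansions and their remainders are replaced by one exact identity.

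The slope involves Wishart moments up to order four. Such moments are well known (Letac and Massam 2004; Matsumoto 2012; Bishop et al. 2018), and recursions for them are given by Hillier and Kan (2021, 2024). Since the constant is at issue, we derive the two that we need. We use the standard exponential family device of differentiating the density with respect to its parameter, and claim no novelty for this step.

In this work we first read off a bound on the estimator from its estimating equation. We then state the MSE result, followed by the counterexample. Finally, we note that the same eigenvalue argument gives the estimator's analytic properties and consistency. All proofs are in the Supplementary Material appended below, and none relies on a result of the cited papers.

## 2 The estimating equation

For $\lambda>0$ and $\alpha\ge0$, the penalized log-likelihood of a positive definite matrix $X$ is

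$$
-\log|X|-\mathrm{tr}(X^{-1}S)-\tfrac12\lambda\|X-\alpha I_{pp}\|_F^2 .
$$

Its gradient is $-X^{-1}+X^{-1}SX^{-1}-\lambda(X-\alpha I_{pp})$. Multiplication by $X$ on both sides shows that every stationary point $\widehat\Sigma$ satisfies

$$
\widehat\Sigma-S=\lambda\,(\alpha\widehat\Sigma^2-\widehat\Sigma^3). \tag{1}
$$

This equation may have several solutions, and we need not choose among them. Throughout, $\widehat\Sigma(\lambda)$ denotes *any* symmetric, nonnegative definite solution of (1) that is a measurable function of the data. This covers the maximizer of the penalized log-likelihood when $S\succ0$. It also covers the *largest-root solution*, which replaces each eigenvalue $s$ of $S$ by the largest real root $d$ of $d+\lambda d^2(d-\alpha)=s$. The explicit formulas of van Wieringen and Leday (2024) select this root.

Let $\|\cdot\|$ be the operator norm and put $R=\alpha+\mathrm{tr}(S)$, which does not involve $\lambda$.

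**Lemma 1** *Every eigenvalue of $\widehat\Sigma(\lambda)$ lies between $\alpha$ and an eigenvalue of $S$. Consequently, $\|\widehat\Sigma(\lambda)\|\le R$ and $\|\widehat\Sigma(\lambda)-S\|\le\lambda R^3$.*

## 3 Mean squared error

The following lemma identifies the two constants in the bound.

**Lemma 2** *For all $n,p\ge1$, we have $\mathbb E\,\mathrm{tr}[(S-\Sigma)S^2]=a_1$ and $\mathbb E\,\mathrm{tr}[(S-\Sigma)S^3]=a_2^*$.*

The main result expresses the slope of the MSE at zero in terms of these constants.

**Proposition 3** *Let $n,p\ge1$, $\Sigma\succ0$ and $\alpha\ge0$. Then*

$$
\lim_{\lambda\downarrow0}\frac{\mathrm{MSE}[\widehat\Sigma(\lambda)]-\mathrm{MSE}(S)}{\lambda}=2(\alpha a_1-a_2^*).
$$

*In particular, if $0\le\alpha<a_2^*/a_1$, then $\mathrm{MSE}[\widehat\Sigma(\lambda)]<\mathrm{MSE}(S)$ for all sufficiently small $\lambda>0$. If $\alpha>a_2^*/a_1$, the reverse strict inequality holds for all sufficiently small $\lambda>0$.*

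The proof factors the difference of the two losses and substitutes (1):

$$
\frac{\|\widehat\Sigma-\Sigma\|_F^2-\|S-\Sigma\|_F^2}{\lambda}
=\mathrm{tr}\big[(\widehat\Sigma+S-2\Sigma)(\alpha\widehat\Sigma^2-\widehat\Sigma^3)\big]. \tag{2}
$$

Lemma 1 allows us to let $\lambda\downarrow0$ under the expectation, and Lemma 2 evaluates the limit.

The assumption $p<n$ is not needed. How small $\lambda$ must be may depend on the unknown $\Sigma$, so the comparison, like the published one, is for fixed $\Sigma$.

## 4 The bound on the target parameter

The printed and corrected constants differ by

$$
a_2-a_2^*=n^{-3}t_1\big[(7n+4)t_3-t_1^3\big].
$$

If $t_1^3\ge(7n+4)t_3$, Proposition 3 covers the whole published range of $\alpha$. Otherwise that range contains the additional interval $[a_2^*/a_1,\,a_2/a_1)$, in whose interior small penalties increase the MSE.

This alone does not refute the published statement, since a larger penalty might still help. The next proposition rules that out in a specific case.

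**Proposition 4** *Let $p=1$, $n=2$, $\Sigma=1$ and $9/2\le\alpha\le6$. Then $\mathrm{MSE}[\widehat\Sigma(\lambda)]>\mathrm{MSE}(S)$ for every $\lambda>0$.*

Here $a_1=4$, $a_2^*=18$ and $a_2=161/8$. The additional interval is $[9/2,\,161/32)$, and the published conclusion fails at every point of it, for instance at $\alpha=5$. The failure at $\alpha=9/2$ shows that the strict inequality $\alpha<a_2^*/a_1$ cannot in general be weakened to include equality. We do not claim that, for every $n$, $p$ and $\Sigma$, all penalties are harmful above the bound.

## 5 Analytic properties and consistency

The argument behind Lemma 1 also recovers the other two results of van Wieringen and Leday (2024), their Propositions 1 and 4.

**Proposition 5** *Fix $\alpha\ge0$.*

(i) *$\lim_{\lambda\downarrow0}\widehat\Sigma(\lambda)=S$.*

(ii) *If $p$ and $\Sigma$ are fixed and $\lambda_n\to0$ in probability as $n\to\infty$, then $\widehat\Sigma(\lambda_n)\to\Sigma$ in probability.*

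(iii) *Let $\alpha>0$. Assume either that $S\succ0$, or that $\alpha^2\lambda>4$ and the largest-root solution is used. Then $\widehat\Sigma(\lambda)\succ0$ and $\lim_{\lambda\to\infty}\widehat\Sigma(\lambda)=\alpha I_{pp}$.*

## 6 Conclusion

For normal data and an isotropic target, the MSE comparison of the $\ell_2$-penalized and sample covariance matrices follows directly from the estimating equation, which need be neither solved nor expanded. Small penalties reduce the MSE when $\alpha<a_2^*/a_1$ and increase it when $\alpha>a_2^*/a_1$. This bound should replace the published one, which admits targets for which every penalty increases the MSE.

## Supplementary Material

Part A is the complete proof of the main result. It does not use Parts B and C.

### A. The mean squared error

**Proof of Lemma 1.** Let $\widehat\Sigma v=dv$ with $v\ne0$. By (1), $Sv=sv$ with $s=d+\lambda d^2(d-\alpha)$. Equivalently,

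$$
d-\alpha=\frac{s-\alpha}{1+\lambda d^2}. \tag{3}
$$

So $d$ lies between $\alpha$ and $s$, both of which are in $[0,R]$. By (1), the eigenvalues of $\widehat\Sigma-S$ are the numbers $\lambda d^2(\alpha-d)$, and these are at most $\lambda R^3$ in absolute value. ∎

**Proof of Lemma 2.** Let $e_1,\ldots,e_p$ be the standard basis and $B_{ab}=e_ae_b^\top+e_be_a^\top$. Write $\partial_{ab}$ for the derivative with respect to $\Sigma$ in the direction $\Sigma B_{ab}\Sigma$. For a matrix-valued function $F$ of $\Sigma$, define the matrix $\mathcal DF$ by $(\mathcal DF)_{ac}=\sum_b\partial_{ab}F_{bc}$.

Up to a constant, the log-density of the sample is $-\frac n2[\log|\Sigma|+\mathrm{tr}(\Sigma^{-1}S)]$. Since $\partial_{ab}\log|\Sigma|=2\Sigma_{ab}$ and $\partial_{ab}\Sigma^{-1}=-B_{ab}$, its derivative is $n(S-\Sigma)_{ab}$. The integral of a polynomial against a normal density may be differentiated under the integral sign, so

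$$
\mathcal D\,\mathbb E(S^k)=n\,\mathbb E[(S-\Sigma)S^k].
$$

In terms of $M_k=n^{k-1}\mathbb E(S^k)$, for which $M_1=\Sigma$, this gives

$$
\mathbb E[(S-\Sigma)S^k]=n^{-k}\,\mathcal DM_k,\qquad M_{k+1}=n\Sigma M_k+\mathcal DM_k. \tag{4}
$$

By the product rule, $\partial_{ab}\Sigma^k=\sum_{j=1}^k\Sigma^jB_{ab}\Sigma^{k+1-j}$, and hence $\partial_{ab}t_k=2k(\Sigma^{k+1})_{ab}$. Taking $(b,c)$ entries and summing over $b$ yields

$$
\mathcal D\Sigma^k=k\Sigma^{k+1}+\sum_{j=1}^kt_j\Sigma^{k+1-j},\qquad
\mathcal D(t_kF)=t_k\,\mathcal DF+2k\,\Sigma^{k+1}F .
$$

With these two rules, (4) gives in turn

$$
\begin{aligned}
M_2&=(n+1)\Sigma^2+t_1\Sigma,\\
\mathcal DM_2&=(2n+4)\Sigma^3+(n+2)t_1\Sigma^2+(n+1)t_2\Sigma+t_1^2\Sigma,\\
M_3&=(n^2+3n+4)\Sigma^3+(2n+2)t_1\Sigma^2+(n+1)t_2\Sigma+t_1^2\Sigma,\\
\mathrm{tr}(\mathcal DM_3)&=(n^2+3n+4)(3t_4+2t_1t_3+t_2^2)+(2n+2)(2t_4+2t_1t_3+2t_1^2t_2)\\
&\quad+(n+1)(4t_4+t_2^2+t_1^2t_2)+(4t_1t_3+t_1^2t_2+t_1^4).
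\end{aligned}
$$

Thus $\mathrm{tr}(\mathcal DM_2)=n^2a_1$ and $\mathrm{tr}(\mathcal DM_3)=n^3a_2^*$. The first identity in (4) completes the proof. ∎

**Proof of Proposition 3.** Symmetric matrices satisfy $\|U\|_F^2-\|V\|_F^2=\mathrm{tr}[(U+V)(U-V)]$. With $U=\widehat\Sigma-\Sigma$ and $V=S-\Sigma$, this and (1) give (2).

By Lemma 1, $\widehat\Sigma(\lambda)\to S$ as $\lambda\downarrow0$, so the right-hand side of (2) tends to $2\,\mathrm{tr}[(S-\Sigma)(\alpha S^2-S^3)]$. By the same lemma, its absolute value is at most $2p(R+\|\Sigma\|)R^3$ for all $\lambda$. This bound is a polynomial in normal variables and hence integrable. By dominated convergence and Lemma 2, the expectation of (2) tends to $2(\alpha a_1-a_2^*)$. Since $a_1>0$, both inequalities follow. ∎

### B. The counterexample

**Proof of Proposition 4.** Here $S$ is standard exponential, so $\mathrm{MSE}(S)=1$. Put $d=\widehat\Sigma(\lambda)\ge0$, $g(x)=x^2(\alpha-x)$ and $\varphi_\lambda(x)=x-\lambda g(x)$. Equation (1) reads $S=\varphi_\lambda(d)$. We have $g'(x)\le\alpha^2/3$, with equality only at $x=\alpha/3$. Hence $\varphi_\lambda$ is strictly increasing for $\lambda\le\lambda_0:=3/\alpha^2$, with $\varphi_\lambda(0)=0$.

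*Case $0<\lambda\le\lambda_0$.* For $x\ge0$ we have $P(d>x)=e^{-\varphi_\lambda(x)}$. Since $(d-1)^2=1+2\int_0^d(x-1)\,\mathrm dx$,

$$
\mathbb E(d-1)^2=1+2H(\lambda),\qquad H(\lambda)=\int_0^\infty(x-1)e^{-x+\lambda g(x)}\,\mathrm dx .
$$

The polynomial $g$ is bounded above on $[0,\infty)$, so we may differentiate under the integral sign for $\lambda\in[0,\lambda_0]$. This gives $H(0)=0$, $H'(0)=4\alpha-18\ge0$ and

$$
H''(\lambda)=\int_0^\infty(x-1)w(x)\,\mathrm dx,\qquad w(x)=g(x)^2e^{-x+\lambda g(x)}\ge0 .
$$

The function $w$ is strictly increasing on $(0,2)$, because there

$$
(\log w)'(x)=\frac4x-\frac2{\alpha-x}-1+\lambda x(2\alpha-3x)\ge2-\frac45-1>0 .
$$

Discarding the nonnegative integral over $(2,\infty)$, we obtain

$$
H''(\lambda)\ge\int_0^1u\,[w(1+u)-w(1-u)]\,\mathrm du>0 .
$$

Therefore $H>0$ on $(0,\lambda_0]$, and the MSE exceeds one.

*Case $\lambda>\lambda_0$.* If $d\le2\alpha/3$, then $g(d)\ge0$ and

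$$
S=\varphi_\lambda(d)\le\varphi_{\lambda_0}(d)\le\varphi_{\lambda_0}(2\alpha/3)=2\alpha/9\le4/3 .
$$

So $S>4/3$ implies $d>2\alpha/3\ge3$. Hence $\mathbb E(d-1)^2\ge4e^{-4/3}$, which exceeds one because $e^4<64$. ∎

### C. Analytic properties and consistency

**Proof of Proposition 5.** Parts (i) and (ii) follow from $\|\widehat\Sigma(\lambda)-S\|\le\lambda R^3$. For (ii), note also that $S\to\Sigma$ and $R\to\alpha+t_1$ in probability, by the law of large numbers.

For (iii) it suffices, by (3), to bound the eigenvalues $d$ of $\widehat\Sigma(\lambda)$ below by a positive number that does not depend on $\lambda$. If $S\succ0$, Lemma 1 provides the minimum of $\alpha$ and the smallest eigenvalue of $S$. If $\alpha^2\lambda>4$, the cubic $x+\lambda x^2(x-\alpha)$ is negative at $x=\alpha/2$ and tends to infinity with $x$. The largest point at which it equals $s\ge0$ therefore exceeds $\alpha/2$. ∎
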